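# Optimal Cost Ratios for Symmetric and General Submodular Cover Under Multi-Pass Streaming Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of reaching a $1-\epsilon$ fraction of the threshold in non-monotone submodular cover when many passes over the stream are allowed. Elements have unit cost, and an upper bound $k$ on the optimal cost is given. An algorithm may compute without limit, but it may query only elements that it stores. For algorithms whose passes and memory are polynomial in $k$ and in the logarithm of the stream length, we determine the optimal cost ratio for two classes of functions. For symmetric submodular functions it is $(1\pm o(1))/(2\epsilon)$ as $\epsilon\to0$. For general non-negative submodular functions it tends to $(1-\epsilon)/\epsilon$ as $k\to\infty$, and directed cut functions are already hard. Both lower bounds hold for randomized algorithms on randomly ordered streams. They show that a smaller ratio forces the product of passes and memory bits to be $\Omega(n/k^4)$ on streams of about $n$ elements, for $n$ up to $2^{\Theta(k)}$. The matching algorithms are deterministic, store $O_\epsilon(k)$ elements, and finish with an exhaustive search.

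**Key words:** submodular cover; symmetric submodular function; streaming model; bicriteria algorithm; lower bound

## 1 Introduction

Many selection tasks ask for the cheapest set that is good enough. A summary should carry a required amount of information, and a set of vertices should cut a required number of edges. The submodular cover problem describes such tasks by the model $\min\{c(S):f(S)\ge\tau\}$. In these examples the cover function $f$ can be non-monotone, and the ground set can be too large to store.

Wang et al. [1] studied this problem under the streaming model. They fill several disjoint buffers and run an $\alpha$-approximation for unconstrained maximization on their union. For submodular functions, this gives cover value $\alpha(1-\epsilon)\tau$ at cost ratio about $4/\epsilon^2$. Their multi-pass algorithm spends its additional passes only on guessing the optimal cost. Their experiments use cut functions, which are symmetric, but their analysis does not use symmetry.

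This leaves two possible sources of improvement. For monotone functions, additional passes bring the cost ratio down to $O(\ln(1/\epsilon))$; see Section 1.1 of Ref. [1]. For symmetric functions, a logarithmic ratio is known offline at cover value $(1/2-\epsilon)\tau$ [5]. We determine what passes and symmetry can achieve at cover value $(1-\epsilon)\tau$, which corresponds to the exact subroutine $\alpha=1$.

### 1.1 Related work

**(1) Non-monotone submodular cover**

Crawford [2] obtained cover value $(1-\epsilon)\tau/2$ at cost ratio $O(1/\epsilon^2)$. She also deduced from Ref. [4] that exceeding $\tau/2$ by a constant factor takes exponentially many queries, even for symmetric functions. Feldman and Kuhnle [5] reached $(1/2-\epsilon)\tau$ offline with ratio $O(1/\epsilon)$, and with ratio $O(\ln(1/\epsilon))$ for symmetric functions. For cover value $(1-\epsilon)\tau$, the best streaming ratio known to us is about $2/\epsilon$. It is due to Chen and Crawford [3] and uses exhaustive search.

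**(2) Single-pass maximization**

Under a cardinality constraint, the optimal single-pass ratio is $1/2$ with unlimited computation [6, 7]. For non-monotone functions with polynomially many queries it is $4/9$ [8].

The work closest to ours is by Rubinstein and Zhao [9]. They showed that beating $1/2$ in one random-order pass needs $\Omega(n/k^2)$ stored elements when $n=2^{o(k)}$. For symmetric functions they achieved $0.5029$, and they proved hardness above $1-1/e$ by a reduction from monotone functions.

**(3) Multi-pass lower bounds**

McGregor and Vu [10] used multi-party set disjointness to show that many passes do not beat $1-1/e$ for maximum coverage in small memory. Hajiaghayi et al. [8] determined how many passes are needed to approach that ratio for monotone functions. Monotone instances cannot force a super-logarithmic cost ratio when many passes are allowed, so our bounds need different instances.

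### 1.2 Our contributions

The following results concern unit costs, a known bound $k\ge OPT$, and unlimited computation on stored elements.

- **Symmetric functions, lower bound.** For each $\delta>0$ and all sufficiently small $\epsilon$, cost ratio $(1-\delta)/(2\epsilon)$ with $p$ passes and $M$ bits requires $pM=\Omega(n/k^4)$ (Theorem 2). Thus symmetric functions do not admit the logarithmic ratio of monotone functions.
- **Symmetric functions, upper bound.** Cost ratio $1/(2\epsilon)+5/2$ is achieved deterministically with $O(\epsilon^{-2})$ passes and $O(k\epsilon^{-4})$ stored elements (Theorem 3).
- **General functions.** Every fixed ratio below $(1-\epsilon)/\epsilon$ requires $pM=\Omega(n/k^4)$, even for unweighted directed cuts (Theorem 1). A single pass approaches this ratio for large $k$ (Proposition 1), so additional passes do not lower it.

The lower bounds hold in random order, for sufficiently large $k$ and $k^4\le n\le e^{ck}$, where $c>0$ depends on the fixed parameters. They also apply to algorithms designed for arbitrary additive costs.

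### 1.3 Paper organization

Section 2 defines the model and states two known facts. Section 3 proves the lower bounds, first for directed cuts and then for symmetric functions. Section 4 gives the matching algorithms, and Section 5 concludes.

## 2 Preliminary

Let $G$ be the ground set and $f:2^G\to\mathbf R_{\ge0}$. Write $f(x|S)=f(S\cup\{x\})-f(S)$, $[n]=\{1,\dots,n\}$, and $u_+=\max\{u,0\}$. The function $f$ is

- submodular if $f(x|A)\ge f(x|B)$ whenever $A\subseteq B$ and $x\notin B$;
- symmetric if $f(S)=f(G\setminus S)$ for all $S$.

Wang et al. [1] assume $\omega f(x|B)\le f(x|A)$ for all $A\subseteq B$ and $x\notin B$. Taking $A=B$ shows that $f$ is monotone whenever $\omega<1$. The non-monotone functions in their class therefore have $\omega=1$, and we work with submodular functions throughout.

**Definition 1** An $(a,1-\epsilon)$-algorithm receives $\tau>0$ and an integer $k$, with the promise that some $O\subseteq G$ has $|O|\le k$ and $f(O)\ge\tau$. With probability at least $2/3$, it returns $S\subseteq G$ with $|S|\le ak$ and $f(S)\ge(1-\epsilon)\tau$.

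Every algorithm with cost at most $a\cdot OPT$ and this cover value satisfies the definition. We always take $0<\epsilon\le1/2$.

**Definition 2** A $p$-pass, $M$-bit algorithm reads the elements of $G$ in the same order $p$ times and keeps at most $M$ bits between arrivals. Elements have identifiers from a known universe, and a stored element occupies the bits of its identifier. The algorithm may query any subset of the stored elements and the arriving element. Its output consists of stored elements. In the *random-order* model, the order is uniformly random, and the success probability includes this randomness.

We use two published results.

**Fact 1** [4, Lemma 2.2] Let $g$ be submodular, and let $X'$ be a random subset of $X$ that contains each element with probability $\beta$, not necessarily independently. Then $E[g(X')]\ge(1-\beta)g(\varnothing)+\beta g(X)$.

**Fact 2** [11, 12] Suppose that $t$ players hold sets $X_1,\dots,X_t\subseteq[d]$. The sets are promised either to be pairwise disjoint, or to share one common element and be otherwise pairwise disjoint. Every public-coin blackboard protocol that distinguishes the two cases with sufficiently small constant error writes $\Omega(d/t)$ bits.

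## 3 Lower Bounds for Submodular Cover Problem

Both constructions hide part of the optimal solution as one complete group among many incomplete groups. The rest of that solution consists of a few *selectors*, which every algorithm can afford to store. Each group is useful together with its own set of selectors, and there are too many groups to try them all.

### 3.1 Finding a planted group

An *item* is a pair $(j,i)\in[2n]\times[t]$, and its *group* is $j$. A set $D$ of $n$ items is *planted* if it contains all $t$ items of one group and at most one item of every other group.

The next lemma combines a disjointness reduction in the style of Ref. [10] with an embedding into random windows, a technique used for frequency moments in Ref. [13].

**Lemma 1** Let $t\ge2$ and $n\ge6t^2$, and fix a set $F$ of additional elements. Suppose that a $p$-pass, $M$-bit algorithm without an oracle reads $D\cup F$ in random order. If it names the complete group with probability at least $2/3$ for every planted $D$, then $pM=\Omega(n/t^4)$.

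**Proof** We solve the problem of Fact 2 with $d=\lfloor n/(6t^2)\rfloor$. The players publicly choose independent uniform offsets $b_1,\dots,b_t$ modulo $n$. Player $i$ owns the window of positions $b_i+1,\dots,b_i+d$, taken cyclically in $[n]$. If two windows meet, the players answer "disjoint". This has probability at most $\binom t2\,2d/n\le1/6$.

Otherwise, position $b_i+h$ receives label $h$ when $h\in X_i$. Every remaining position $x$ receives label $d+x$. The players publicly choose a uniform permutation $\pi$ of $[2n]$ and independent uniform permutations $\pi_1,\dots,\pi_{2n}$ of $[t]$. A position with label $h$ carries the item $(\pi(h),\pi_h(i))$, where $i$ is its owner, or $i=1$ if it has no owner. The elements of $F$ are inserted in a public, uniformly random way.

Each player knows the items in its own window, and all players know the elements outside the windows. They can therefore simulate one pass by writing the memory state $O(t)$ times. When the algorithm names a group $j$, player $i$ reports whether $\pi^{-1}(j)\in X_i$. They answer "intersecting" only if all reports are positive, so they never err on disjoint inputs.

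Suppose that the sets have a common element $h^*$. The positions $b_i+h^*$ are independent and uniform, and they determine whether the windows meet. Given these positions and disjoint windows, the item sequence is uniform among the orderings of planted sets whose complete group occupies those positions.

Hence, given disjoint windows, the stream is a random ordering of a random planted instance, conditioned on an event of probability at least $5/6$. The protocol answers "intersecting" with probability at least $\frac56(\frac23-\frac16)=\frac5{12}$.

A constant number of repetitions makes the error small enough for Fact 2. The communication is $O(tpM)$, so $pM=\Omega(d/t^2)=\Omega(n/t^4)$. ■

Call a set *scattered* if it contains at most one item of each group. A subset of $D\cup F$ that is not scattered identifies the complete group. It remains to construct functions for which no scattered set is an acceptable answer, and whose oracle can be simulated without knowing $D$.

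### 3.2 Directed cut functions

In the single-pass instance of Alaluf et al. [6], one late element cancels the value of all decoys. Here the cancellation is done by a set of selectors, and different selector sets spare different groups.

**Lemma 2** Fix $\rho\in(0,1)$. Let $Z$ have sufficiently large size $m$, and let $2n\le e^{\rho^4m}$. There are sets $A_1,\dots,A_{2n}\subseteq Z$ such that

- $|A_j|\ge(\rho-\rho^2)m$ for every $j$;
- for every $U\subseteq Z$, fewer than $J=\lceil\rho^{-4}\rceil$ indices $j$ satisfy $|A_j\cap U|>\rho|U|+\rho^2m$.

**Proof** Put each element into each $A_j$ independently with probability $\rho$. For fixed $j$ and $U$, each of the two deviations has probability at most $e^{-2\rho^4m}$ by Hoeffding's inequality. The first property thus fails with probability at most $e^{-\rho^4m}$. The second fails with probability at most
$$2^m\big(2n\,e^{-2\rho^4m}\big)^J\le(2/e)^m .$$
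The sum of these bounds is below $1$ for large $m$. ■

**Theorem 1** Fix $\epsilon$ and $0<a<(1-\epsilon)/\epsilon$. There is $c>0$ such that the following holds for all sufficiently large $k$ and all $k^4\le n\le e^{ck}$. Every $p$-pass, $M$-bit $(a,1-\epsilon)$-algorithm for unweighted directed cut functions on $n+O(k)$ vertices has $pM=\Omega(n/k^4)$, even in random order.

**Proof** Since $a/(1+a)<1-\epsilon$, we can fix $0<\rho<1/(1+a)$ with
$$\frac{a+a\rho}{a+(1-\rho-a\rho)(1-\rho)}<1-\epsilon. \tag{1}$$
Set $m=\lceil\rho k\rceil$, $t=k-m$, and $\Delta=\lceil a\rho k\rceil$. For large $k$ we have $t>\Delta$, and Lemma 2 applies with $c=\rho^5/2$.

The vertices are a planted set $D$, a set $Z$ of $m$ selectors, and $\Delta$ sinks. Every item of group $j$ has an arc to each selector in $A_j$. Every selector has an arc to each sink. Let $f(S)$ count the arcs leaving $S$, which can be computed without knowing $D$. Adding a sink never increases $f$, and a set without sinks has value
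$$f(S)=\Delta|S\cap Z|+\sum_{(j,i)\in S}|A_j\setminus S| .$$

Let $j^*$ be the complete group. Its items together with $Z\setminus A_{j^*}$ form a set of size at most $k$ and value
$$\Delta m+(t-\Delta)|A_{j^*}|\ \ge\ m\big(\Delta+(t-\Delta)(\rho-\rho^2)\big)=:\tau .$$
As $k\to\infty$, we have $\tau=m\rho k\,\big(a+(1-\rho-a\rho)(1-\rho)+o(1)\big)$.

Now let $S$ be scattered with $|S|\le ak$, and put $U=Z\setminus S$. By Lemma 2 and $\Delta\ge a\rho k$,
$$\begin{aligned}f(S)&\le\Delta(m-|U|)+ak(\rho|U|+\rho^2m)+Jm\\&\le m(\Delta+a\rho^2k+J)=m\rho k\,(a+a\rho+o(1)).\end{aligned}$$
By (1), this is less than $(1-\epsilon)\tau$ for large $k$. Every acceptable answer therefore identifies $j^*$, and Lemma 1 applies. ■

At $a=1$, Theorem 1 extends the one-pass $1/2$ barrier of Ref. [9] to many passes, with memory measured in bits.

### 3.3 Symmetric functions

Symmetry limits how negative the marginal value of a selector can be. We first construct a function in which items have non-negative marginal values and selectors have only slightly negative ones. We then make it symmetric at a small loss.

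**Parameters.** Fix $\delta\in(0,1)$, and set
$$a=\frac{1-\delta}{2\epsilon},\quad \eta=\frac\delta{22},\quad J=\Big\lceil\frac3\eta\Big\rceil,\quad L=2J^2,\quad K=\frac2\eta .$$
Let $t=\lceil(1-\eta)k\rceil$ and $m=k-t-1$. We take $k$ large enough that $J/t\le\eta$, and we assume
$$2t/\epsilon\le n\le\tfrac12e^{m/(4J^4)}. \tag{2}$$

**Selectors.** Let $Z=[m]\times[L]$. Choose sets $P_1,\dots,P_{2n}\subseteq Z$ of size $m$ with
$$|P_j\cap P_{j'}|\le m/J^2\qquad(j\ne j'). \tag{3}$$
To see that they exist, let each $P_j$ contain one independent uniform element from each of the $m$ rows. By Hoeffding's inequality, a given pair violates (3) with probability at most $e^{-m/(2J^4)}$. By (2), the union bound over all pairs is below $1$.

**The basic function.** Fix a planted set $D$. We define the function on fractional vectors $\xi\in[0,1]^{D\cup Z}$ and identify sets with their indicator vectors. Write $\xi(X)=\sum_{e\in X}\xi_e$, let $D_j$ be the part of $D$ in group $j$, and put
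$$s=\frac{\xi(Z)}m,\quad r=(s-1)_+,\quad x_j=\frac{\xi(P_j)}m,$$
$$y_j=\frac{\xi(D_j)}t,\quad y=\sum_jy_j,\quad w=(1-\epsilon y)_+ .$$
Define continuous functions $\chi$ and $H$ by $\chi(0)=0$, $H(1)=0$, and the right derivatives
$$\chi'(u)=\min\{(u-\eta)_+/\eta,\ 1-\eta\},\qquad H'(s)=K(\min\{s,2\}-1)+\mathbf 1[s\ge1].$$
Then $\chi$ vanishes on $(-\infty,\eta]$, its derivative is $(1/\eta)$-Lipschitz, and
$$\chi(u)\le(1-\eta)u_+,\quad\chi(1)\ge1-3\eta,\quad H(s)\ge r,\quad H(0)=K/2 .$$
Finally, let $C_0=\frac1{2\epsilon}+1+\frac K2$ and
$$\Gamma=(1-r)_+-\sum_jy_j\,\chi(x_j-r),$$
$$f_0=C_0-\frac{(1-s)_+\,w^2}{2\epsilon}-w\Gamma-H(s). \tag{4}$$

The second term of (4) lets items gain value at rate $w$ when no selectors are present. Any $m$ selectors remove this gain. The third term nearly restores it for group $j$ when those selectors form $P_j$. The last term supplies the concavity needed among selectors.

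**Lemma 3** The set function $f_0$ is submodular, $f_0(\varnothing)=0$, and $f_0\le C_0$. Every marginal value of an item is non-negative. Every marginal value of a selector is at least $-(1+K)/m$.

**Proof** Call group $j$ *active* at $\xi$ if $x_j-r>\eta$. If some group is active, then $r<1$ and so $s<2$. If $J$ groups were active, (3) would give
$$s\ge J\eta-\binom J2\Big/J^2>2 .$$
Hence fewer than $J$ groups are active. Since $D$ is planted, all groups but one have $y_j\le1/t$. Therefore
$$\sum_{j\text{ active}}y_j\le1+\eta,\qquad\sum_jy_j\chi'(x_j-r)\le1,\qquad\sum_jy_j\chi(x_j-r)\le(1-r)_+ . \tag{5}$$
In particular, $\Gamma\ge0$ and $f_0\le C_0$. Substitution gives $f_0(\varnothing)=0$.

We next show that $\Gamma$ is non-increasing in every coordinate. This is immediate for items. When one selector coordinate grows, $dx_j/ds\in\{0,1\}$. For $s<1$, the expression $\Gamma=1-\sum_jy_j\chi(x_j)$ does not increase. For $1<s<2$, (5) gives $d\Gamma/ds\le-1+\sum_jy_j\chi'(x_j-r)\le0$. For $s\ge2$, we have $\Gamma=0$.

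It suffices to check submodularity for each pair of distinct elements. The function $f_0$ is Lipschitz, so its marginal values are integrals of its right partial derivatives.

**Case 1: one element is an item $e$ of group $j$.** If $y\ge1/\epsilon$, its partial derivative is zero. Otherwise,
$$t\,\frac{\partial f_0}{\partial\xi_e}=w\big[(1-s)_++\chi(x_j-r)\big]+\epsilon\Gamma .$$
The bracket is non-negative and depends only on selectors. It is non-increasing for $s<1$ because $\chi'\le1$. It is non-increasing for $s\ge1$ because $x_j-r$ is then non-increasing. Also, $w$ and $\Gamma$ are non-negative and non-increasing. Thus the partial derivative is non-negative and non-increasing in every coordinate.

**Case 2: both elements are selectors.** For a selector $z$, we have $m\,\partial f_0/\partial\xi_z=\Psi_z-H'(s)$, where
$$\Psi_z=\begin{cases}\dfrac{w^2}{2\epsilon}+w\sum_{j:\,z\in P_j}y_j\chi'(x_j),&s<1,\\[6pt]w\Big(1-\sum_{j:\,z\notin P_j}y_j\chi'(x_j-r)\Big),&1\le s<2,\\[6pt]0,&s\ge2.\end{cases}$$
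By (5), $\Psi_z\ge0$. Since $H'\le1+K$, this proves the bound on the marginal values of selectors.

Now increase another selector coordinate. Within each of the first two ranges, only active groups contribute to the change of $\Psi_z$. Its rate of increase with respect to $s$ is therefore at most $(1+\eta)/\eta\le K$, while $H'$ increases at rate $K$. At $s=1$, $\Psi_z$ jumps up by at most $1$, while $H'$ jumps up by $1$. At $s=2$, $\Psi_z$ does not jump up, and both quantities are constant afterwards. Hence $\Psi_z-H'(s)$ is non-increasing. ■

**Making the function symmetric.** Add an element $z_0$ and put $G_1=D\cup Z\cup\{z_0\}$. With $\lambda=2(1+K)/m$, define for $S\subseteq G_1$
$$g(S)=f_0(S\setminus\{z_0\})+\begin{cases}\lambda|S\cap Z|,&z_0\notin S,\\ \lambda|Z|,&z_0\in S.\end{cases}$$
Then $g\le C$, where
$$C=C_0+2(1+K)L=\frac1{2\epsilon}+O_\delta(1).$$
Next add a set $E$ of $\lceil ak/\eta\rceil$ further elements. On $G=G_1\cup E$, define
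$$f(S)=(1-\mu)\,g(S\cap G_1)+\mu\,g(G_1\setminus S),\qquad\mu=\frac{|S\cap E|}{|E|}. \tag{6}$$
This is the symmetric extension of a posimodular function used by Nagamochi and Ibaraki [14]. We have split its one additional element into $|E|$ parts, so that taking complements is expensive.

**Lemma 4** The function $f$ is symmetric, submodular, and non-negative. If $S$ contains at most $n/2$ items, then $f(S)$ can be computed from $S$ without knowing $D$.

**Proof** Symmetry follows from (6). The function $g$ is the sum of $f_0$ and a coverage function, so it is submodular. For $e\in G_1$ and any partition $(A,B)$ of $G_1\setminus\{e\}$, we claim that
$$g(e|A)+g(e|B)\ge0. \tag{7}$$
For items and for $z_0$, both terms are non-negative. For a selector, one of $A$ and $B$ avoids $z_0$, so the sum is at least $\lambda-2(1+K)/m=0$.

For $e\in G_1\setminus S$, put $A=S\cap G_1$ and $B=G_1\setminus(A\cup\{e\})$. Then
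$$f(e|S)=(1-\mu)g(e|A)-\mu\,g(e|B).$$
This is non-increasing in $A$ by submodularity of $g$, and non-increasing in $\mu$ by (7). For two elements of $E$, the submodular inequality is an equality because $f$ is affine in $\mu$. Thus $f$ is submodular. It is non-negative because
$$2f(S)=f(S)+f(G\setminus S)\ge f(\varnothing)+f(G)=0 .$$

The formula for $g(S\cap G_1)$ involves only the elements of $S$. If $S$ has at most $n/2$ items, then $G_1\setminus S$ has at least $t/\epsilon$ items by (2), so $w=0$ on that set. Hence $g(G_1\setminus S)$ depends only on $S\cap(Z\cup\{z_0\})$. ■

**Lemma 5** Let $\tau=C-3\eta$. Some set of $k$ elements has value at least $\tau$. Every scattered set $S$ with $|S|\le ak$ satisfies $f(S)\le\tau-\frac12-\frac\delta4$.

**Proof** Let $j^*$ be the complete group. The set $D_{j^*}\cup P_{j^*}\cup\{z_0\}$ has $k$ elements. On this set, $\mu=0$, $s=1$, and $\Gamma=1-\chi(1)\le3\eta$. Its value is thus at least $C-3\eta$.

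Let $S$ be scattered with $|S|\le ak$. Then $\mu\le\eta$, and $y\le ak/t\le a/(1-\eta)$. It follows that
$$w\ge1-\frac{1-\delta}{2(1-\eta)}\ge\frac12+\frac{\delta-\eta}2 .$$
Every group has $y_j\le1/t$, and fewer than $J$ groups are active, so $\Gamma\ge(1-r)_+-\eta$. Using $H(s)\ge r$ and $w\le1$, we get
$$w\Gamma+H(s)\ge w(1-r)_++r-\eta\ge w-\eta .$$
Hence $g(S\cap G_1)\le C-w+\eta$. Since $g\le C$, (6) gives $f(S)\le C-w+2\eta$. Therefore
$$\tau-f(S)\ge w-5\eta\ge\frac12+\frac\delta2-\frac{11\eta}2=\frac12+\frac\delta4 .\qquad■$$

**Theorem 2** For every $\delta\in(0,1)$ there are $\epsilon_0,c>0$ with the following property. Fix $\epsilon\le\epsilon_0$, let $k$ be sufficiently large, and let $k^4\le n\le e^{ck}$. Every $p$-pass, $M$-bit $\big(\frac{1-\delta}{2\epsilon},1-\epsilon\big)$-algorithm for non-negative symmetric submodular functions on $n+O_\delta(k/\epsilon)$ elements has $pM=\Omega(n/k^4)$, even in random order.

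**Proof** Take $c=\eta/(8J^4)$, so that (2) holds for large $k$. We have $\epsilon\tau\le\frac12+O_\delta(\epsilon)$, which is less than $\frac12+\frac\delta4$ when $\epsilon_0$ is small enough. By Lemma 5, the promise of Definition 1 holds and no scattered set is an acceptable answer.

If $M+1>n/2$, the bound is immediate. Otherwise, every query contains at most $n/2$ items, and Lemma 4 lets us answer it without an oracle. Lemma 1 now applies with $F=Z\cup\{z_0\}\cup E$. ■

## 4 Matching Streaming Algorithms

We use the disjoint buffers of Refs. [1–3, 6]. One threshold is enough for general functions. For symmetric functions, we lower the threshold from pass to pass. Throughout this section, $1/\gamma$ is an integer, $O$ is the set promised in Definition 1, and $f$ is scaled so that $\tau=1$.

**Algorithm 1 Descending-Buffers**

> **Step 1:** Take $\gamma$, thresholds $\theta_1\ge\dots\ge\theta_p>0$, a capacity $Q$, and an output size $Q'$. Create $\ell=1/\gamma+1$ empty buffers $S_1,\dots,S_\ell$.
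>
> **Step 2:** In pass $h=1,\dots,p$, consider each arriving element $x$ that is not stored. If some buffer has $|S_l|<Q$ and $f(x|S_l)\ge\theta_h$, add $x$ to the first such buffer.
>
> **Step 3:** Let $B$ be the union of the buffers. Return a most valuable subset of $B$ with at most $Q'$ elements.

The first part of the next lemma is the usual argument for disjoint buffers; compare Proposition 1 of Ref. [1]. The second part is the only place where the algorithm's analysis uses symmetry.

**Lemma 6** The final buffers satisfy the following statements.

1. Fewer than $1/\gamma$ buffers contain a set $X$ with $f(O\cup X)<1-\gamma$.
2. If $f$ is symmetric and $P\subseteq G$, at most one buffer contains a set $X$ disjoint from $P$ with $f(P\cup X)<f(X)$.

**Proof** Each set in the first statement has $f(O\cup X)-f(O)<-\gamma f(O)$. By submodularity, adding $1/\gamma$ disjoint such sets to $O$ would give a negative value.

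For the second statement, let $P,X,X'$ be pairwise disjoint. Symmetry and submodularity give
$$\begin{aligned}f(P\cup X)+f(P\cup X')&=f(P\cup X)+f\big(G\setminus(P\cup X')\big)\\&\ge f(X)+f(G\setminus X')=f(X)+f(X').\end{aligned}$$
So the strict inequality cannot hold for both $X$ and $X'$. ■

### 4.1 Single-pass algorithm for general functions

The following bound is a bicriteria form of the $1/2$-approximation of Alaluf et al. [6]. We include it to show that Theorem 1 is tight.

**Proposition 1** Let $\gamma<\epsilon$. Run Algorithm 1 with $p=1$, $Q=Q'=\lceil k(1-\epsilon)/(\epsilon-\gamma)\rceil$, and $\theta_1=(1-\epsilon)/Q$. For every non-negative submodular $f$, the output has value at least $1-\epsilon$.

**Proof** A full buffer has value at least $Q\theta_1=1-\epsilon$, so suppose that none is full. By Lemma 6, some buffer satisfies $f(O\cup S_l)\ge1-\gamma$. Start from $X=S_l$. While $|X|<Q$, add an element of $O\cap B$ with marginal value at least $\theta_1$, if one exists. This preserves $f(X)\ge\theta_1|X|$, so we are done if $|X|$ reaches $Q$.

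Otherwise, every element of $O\setminus X$ has marginal value below $\theta_1$ with respect to $X$. For elements outside $B$, this holds because $S_l$ rejected them. Hence
$$f(X)\ge f(O\cup S_l)-k\theta_1\ge(1-\gamma)-(\epsilon-\gamma)=1-\epsilon .\qquad■$$

### 4.2 Multi-pass algorithm for symmetric functions

Let $f$ be symmetric and $\gamma<\epsilon/2$. Run Algorithm 1 with
$$p=\frac1\gamma-1,\quad\theta_h=\frac{1-h\gamma}k,\quad Q=k+\frac k\gamma,\quad Q'=k+q,\quad\text{where }q=\Big\lceil\frac k{2(\epsilon-2\gamma)}\Big\rceil .$$

Put $P=O\cap B$. Lemma 6 excludes at most $1/\gamma$ buffers in total, so we can fix a buffer $S_l$ that contains neither kind of exceptional set. List $S_l\setminus P$ in insertion order as $e_1,\dots,e_\nu$. Let $\vartheta_i$ be the threshold at which $e_i$ was inserted, and define
$$R_i=\{e_1,\dots,e_i\},\qquad\psi(i)=f(P\cup R_i).$$

**Lemma 7** These quantities satisfy
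$$\psi(i)\ge\vartheta_1+\dots+\vartheta_i\qquad(0\le i\le\nu), \tag{8}$$
$$k\vartheta_{i+1}\ge1-2\gamma-\psi(i)\qquad(0\le i<\nu), \tag{9}$$
$$\psi(\nu)\ge1-2\gamma. \tag{10}$$

**Proof** The choice of $S_l$ gives $\psi(i)\ge f(R_i)$. Submodularity gives $f(e_i|R_{i-1})\ge\vartheta_i$. Together with $f(\varnothing)\ge0$, these prove (8).

If $e_{i+1}$ was inserted in the first pass, (9) follows from $\psi(i)\ge0$. Suppose that it was inserted in pass $h\ge2$. The buffer was not full during pass $h-1$, and its contents then lay in $P\cup R_i$. It rejected every $o\in O\setminus P$, so $f(o|P\cup R_i)<\theta_{h-1}$. Therefore
$$1-\gamma\le f(O\cup R_i)\le\psi(i)+k\theta_{h-1}=\psi(i)+k\vartheta_{i+1}+\gamma ,$$
which is (9).

If the buffer ends full, then $\nu\ge k/\gamma$. Every threshold is at least $\gamma/k$, so (8) gives $\psi(\nu)\ge1$. Otherwise, the preceding argument applies to the last pass and gives $1-\gamma\le\psi(\nu)+k\theta_p=\psi(\nu)+\gamma$. ■

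**Lemma 8** Some subset of $B$ with at most $k+q$ elements has value at least $1-\epsilon$.

**Proof** Suppose not. Then $\psi(i)<1-\epsilon$ whenever $i\le q$, so (10) implies $\nu>q$. Define
$$\sigma=\max_{q<i\le\nu}\frac{\psi(i)-(1-\epsilon)}{i-q}>0,$$
and let $i^*$ attain the maximum. We claim that
$$\psi(i)\le1-\epsilon+\sigma(i-q)\qquad(0\le i\le\nu). \tag{11}$$
This is clear for $i\ge q$. For $i<q$, add a uniformly random $(q-i)$-element subset of $R_{i^*}\setminus R_i$ to $P\cup R_i$. The resulting set has at most $k+q$ elements. By Fact 1, its expected value is at least
$$\frac{(i^*-q)\,\psi(i)+(q-i)\,\psi(i^*)}{i^*-i}.$$
If (11) failed at $i$, this would exceed $1-\epsilon$, contrary to our assumption.

Put $Y=q+(\epsilon-2\gamma)/\sigma$. Then (11) becomes
$$\psi(i)\le1-2\gamma-\sigma(Y-i).$$
By (10), we have $\nu\ge Y$. By (9), we have $k\vartheta_{i+1}\ge\sigma(Y-i)$ for all $i<\nu$.

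Let $u=\lceil Y\rceil-1$. Then $1\le u<Y\le u+1$, and in particular $\psi(u)<1$. On the other hand, (8) gives
$$\psi(u)\ge\frac\sigma k\sum_{i=0}^{u-1}(Y-i)=\frac\sigma{2k}\big(Y^2-(Y-u)^2+u\big)\ge\frac{\sigma Y^2}{2k}.$$
The arithmetic–geometric mean inequality gives $Y^2\ge4q(\epsilon-2\gamma)/\sigma$. Hence $\psi(u)\ge2q(\epsilon-2\gamma)/k\ge1$, a contradiction. ■

**Theorem 3** For non-negative symmetric submodular functions with unit costs and a given $k\ge OPT$, there is a deterministic streaming algorithm with the following guarantees in every arrival order:

- The cover value of its output is at least $(1-\epsilon)\tau$.
- The cost of its output is at most $\big(\frac1{2\epsilon}+\frac52\big)k$.
- It makes $O(\epsilon^{-2})$ passes and stores $O(k\epsilon^{-4})$ elements.

**Proof** Apply Lemma 8 with $1/\gamma=\lceil4/\epsilon^2\rceil$. Then $\epsilon-2\gamma\ge\epsilon(1-\epsilon/2)\ge\epsilon/(1+\epsilon)$, so
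$$k+q\le k+\frac{(1+\epsilon)k}{2\epsilon}+1\le\Big(\frac1{2\epsilon}+\frac52\Big)k .$$
There are fewer than $1/\gamma$ passes, and at most $\ell Q=O(k/\gamma^2)$ elements are stored. ■

If no bound $k$ is given, we can try $k=\lfloor(1+\epsilon)^i\rfloor$ for $i=0,1,\dots$ and stop at the first success, as in Refs. [1, 2]. The cost is then at most $(1/(2\epsilon)+O(1))\,OPT$. The number of passes grows by a factor $O(1+\epsilon^{-1}\log OPT)$.

## 5 Conclusion

We considered unit-cost submodular cover at value $(1-\epsilon)\tau$, with unlimited computation and with passes and memory polynomial in $k$ and $\log n$. For general functions, the optimal cost ratio tends to $(1-\epsilon)/\epsilon$ as $k$ grows, and one pass suffices. For symmetric functions, it is $(1\pm o(1))/(2\epsilon)$ as $\epsilon\to0$. The ratio of about $4/\epsilon^2$ in Ref. [1] can therefore be improved to these values and no further in this model.

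Our algorithms take exponential time, which cannot be avoided above cover value $\tau/2$ [2, 4]. Our lower bounds do not exclude memory that is a sufficiently large exponential in $k$. The symmetric instances are not graph cuts, and we claim no lower bound for undirected cut functions. We also do not determine the exact symmetric trade-off at a fixed cost ratio, which includes the random-order question of Ref. [9].
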